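# Determinacy of Finite Regular Path Queries Is Undecidable: A Proof without Games or Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Głuch, Marcinkowski and Ostropolski-Nalewaja proved that query determinacy is undecidable for finite unions of path queries, over finite databases as well as over arbitrary ones. We give a short proof of their theorem. Each rule of a string rewriting system becomes a view with at most three words, and one further view lists forbidden paths. All words have length at most 5. The only outside fact we use is that accepting and rejecting Turing machines are recursively inseparable.

## 1 Introduction

**Query determinacy problem (QDP).** Suppose that the owner of a database publishes the answers to a few queries, called *views*, and nothing else. We would like to know whether this always suffices to answer one more query.

> **Instance:** a finite set $\mathcal Q$ of queries (the views) and a query $Q_0$.
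>
> **Question:** does $\mathcal Q$ *determine* $Q_0$? That is, must any two databases that agree on every query in $\mathcal Q$ also agree on $Q_0$?

In the *unrestricted* version the two databases may be infinite. In the *finite* version they may not, and we say that $\mathcal Q$ *finitely determines* $Q_0$.

### 1.1 The context

**QDP for relational queries.** The problem is undecidable for unions of conjunctive queries [NSV10], and even for conjunctive queries [GM15, GM16]. It becomes decidable when the query and all views are path queries, each asking for the endpoints of paths labelled with one given word [A11]. For an overview see [M20].

**QDP for regular path queries.** A regular path query (RPQ) allows a regular language in place of the single word. Decidability of QDP for RPQs was left open in [CGLV02]. Francis, Segoufin and Sirangelo [FSS15] proved undecidability when the views may be *conjunctive* RPQs. Głuch, Marcinkowski and Ostropolski-Nalewaja proved it for RPQs [GMO18], and then for *finite* RPQs, that is, finite unions of path queries [GMO19]. In these results queries return only endpoints. If they return whole trails or shortest walks, determinacy is decidable [F26].

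### 1.2 Our contribution

We give a new proof of the main theorem of [GMO19].

**Theorem 1.1.** *QDP for finite regular path queries is undecidable, both in the unrestricted and in the finite version. This holds even if all words in the views and in the query have length at most 5.*

The bound on the length is a by-product. The point of the paper is the simplicity of the argument.

**Organization of the paper.** Section 2 says which ideas come from earlier work, and Section 3 fixes notation. Section 4 presents the problem we reduce from and derives Theorem 1.1 from Lemma 4.4. The reduction is defined in Section 5. Sections 6–8 prove Lemma 4.4.

## 2 How this paper relates to [GMO19] and [FSS15]

The proof in [GMO19] first characterises determinacy by a two-player game of length $\omega^2$. It then encodes a tiling problem, using fifteen grid-building languages and two families of forbidden patterns. A three-stage strategy forces one player to build a grid, and König's Lemma completes the argument.

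We use no lemma of that paper, but we keep three ideas from it and its predecessors.

1. **Two copies of the alphabet.** In [FSS15, Proposition 3.2] the intended counterexample is a graph together with a copy in which all labels are primed. Views $\{c,c'\}$ tie the two together, and a view $\{l,r'\}$ then expresses the equation $l=r$. The alphabets are kept apart there by conjunctive views, which are not RPQs. The warm and cold letters of [GMO18, GMO19] play a similar role.
2. **Forbidden paths.** In [GMO18, GMO19], a language that is both a view and a part of $Q_0$ excludes certain paths between two distinguished vertices. This is used to keep the two kinds of letters apart.
3. **Shortcuts.** A finite language sees only short paths. The edges $x$ and $y$ of [GMO19] put every relevant vertex on a short path between the distinguished vertices. Our letter $z$ does the same.

The simplification comes from treating shortcuts as ordinary rewriting rules $w\to z$, and encoding every rule $l\to r$ by the view $\{l,r,r'\}$. A single lemma (Lemma 7.1) then produces both the shortcuts and the computation steps. Moreover, we never need to know the shape of a counterexample. We take an arbitrary one and check that the vertices having shortcuts form a model of the rules. This removes the game, the strategy, the grids and the compactness argument.

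## 3 Preliminaries and notations

**Structures.** A *structure* (database) over an alphabet $\Sigma$ is a directed graph with edges labelled by letters of $\Sigma$. Loops and parallel edges with different labels are allowed, and paths may repeat vertices. We write $p\xrightarrow{w}q$ if there is a path from $p$ to $q$ labelled with the word $w$. For the empty word $\varepsilon$ this means $p=q$.

**Queries.** For a structure $\mathbb D$, a word $w$ and a language $L$, put
$$w(\mathbb D)=\{(p,q): p\xrightarrow{w}q \text{ in } \mathbb D\},\qquad L(\mathbb D)=\bigcup_{w\in L}w(\mathbb D).$$
A *finite regular path query* is a finite language, evaluated in this way.

**Rules.** A *rule* $l\to r$ is a pair of nonempty words. A structure $\mathbb D$ *satisfies* it if $l(\mathbb D)\subseteq r(\mathbb D)$. Given a set of rules, we write $xly\Rightarrow xry$ for each of its rules $l\to r$ and all words $x,y$. The reflexive and transitive closure of $\Rightarrow$ is $\Rightarrow^*$.

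## 4 Source of undecidability

We start from a textbook fact [R87].

**Fact 4.1.** *No decidable set of Turing machines contains all machines that accept the empty input and none that halt and reject it.*

(Otherwise the recursion theorem would give a machine that rejects if it belongs to the set and accepts if it does not.)

**Definition 4.2.** A *system* $I=(A,\Pi,u,h)$ consists of a finite alphabet $A$, a finite set $\Pi$ of rules over $A$, a nonempty word $u$ over $A$, and a letter $h\in A$. The word $u$ and both sides of every rule have length at most 3. A *model* of $I$ is a structure $\mathbb D$ over $A$ that satisfies all rules of $\Pi$ and has $u(\mathbb D)\neq\emptyset$ and $h(\mathbb D)=\emptyset$.

The next lemma combines the usual encoding of machines by rules [P47] with the known correspondence between rewriting and path constraints [AV97, GT03]. We include its proof.

**Lemma 4.3.** *From a Turing machine $T$ one can compute a system $I_T$ such that:*

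*(a) if $T$ accepts the empty input, then $I_T$ has no model;*

*(b) if $T$ halts and rejects it, then $I_T$ has a finite model.*

*Proof.* We may assume that $T$ is deterministic, has one tape, and never moves left of its initial cell. Let $q_0$ be its initial state, $h$ its accepting halting state, and $\square$ the blank. The alphabet $A$ consists of the tape symbols, the states and an end marker $\dashv$. Put $u=q_0{\dashv}$. The rules are:

- $qa\to bp$, if $T$ in state $q$ reading $a$ writes $b$, moves right and enters state $p$;
- $cqa\to pcb$ for every tape symbol $c$, if it does the same but moves left;
- $q{\dashv}\to q\square{\dashv}$, for every non-halting state $q$.

Call $w$ a *descendant* if $u\Rightarrow^*w$. Each descendant is a configuration of the run of $T$, with the state written just before the scanned cell. If the state is halting, no rule applies. Otherwise exactly one applies, and it either makes the next move or supplies the blank needed for it. So in case (a) some descendant contains $h$. In case (b) there are finitely many descendants and none contains $h$.

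(a) In a model $\mathbb D$, $v\Rightarrow w$ implies $v(\mathbb D)\subseteq w(\mathbb D)$. Since $u(\mathbb D)\ne\emptyset$, every descendant labels a path. This contradicts $h(\mathbb D)=\emptyset$.

(b) Let the vertices of $\mathbb D$ be all prefixes of descendants, including $\varepsilon$. There are finitely many. For $a\in A$, draw an edge $x\xrightarrow{a}y$ whenever $y\Rightarrow^*xa$. We claim that for all vertices $x,y$ and every nonempty word $w$,
$$x\xrightarrow{w}y\quad\text{if and only if}\quad y\Rightarrow^*xw. \tag{1}$$
For single letters this is the definition. Assume it for $w$. If $x\xrightarrow{w}m\xrightarrow{a}y$, then $y\Rightarrow^*ma\Rightarrow^*xwa$. Conversely, let $y\Rightarrow^*xwa$. Since $y$ is a prefix of a descendant, so is $xwa$, and so is $xw$. Thus $xw$ is a vertex, and $x\xrightarrow{w}xw\xrightarrow{a}y$. This proves (1).

Every rule $l\to r$ is satisfied, by (1), because $y\Rightarrow^*xl$ implies $y\Rightarrow^*xr$. Also by (1), $\varepsilon\xrightarrow{u}u$. Finally, an edge $x\xrightarrow{h}y$ would make $xh$ a prefix of a descendant, so there is no such edge. ∎

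In Section 5 we compute, from any system $I$, an instance $\mathfrak R(I)=(\mathcal Q,Q_0)$ of QDP whose words all have length at most 5, and for which the following holds.

**Lemma 4.4.**

*(i) If $I$ has a finite model, then $\mathcal Q$ does not finitely determine $Q_0$.*

*(ii) If $I$ has no model, then $\mathcal Q$ determines $Q_0$.*

This lemma gives Theorem 1.1. Determinacy implies finite determinacy. So $\mathfrak R(I_T)$ is a positive instance of both versions of QDP if $T$ accepts, and a negative instance of both if $T$ halts and rejects. An algorithm for either version would contradict Fact 4.1.

## 5 The function $\mathfrak R$

Fix a system $I=(A,\Pi,u,h)$. Let $\Gamma=A\cup\{z\}$, where $z$ is a new letter. Let $\Pi^+$ consist of:

- the rules of $\Pi$;
- the rule $c\to c$ for each $c\in\Gamma$;
- the rule $w\to z$ for each word $w$ over $\Gamma$ with $1\le|w|\le4$.

The queries are over $\Sigma=\Gamma\cup\Gamma'$, where $\Gamma'=\{c':c\in\Gamma\}$ is a disjoint copy of $\Gamma$. For a word $w$ over $\Gamma$, let $w'$ be $w$ with every letter primed. A word is *mixed* if it contains both a primed and an unprimed letter. Define
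$$V_{l\to r}=\{l,\ r,\ r'\},\qquad F=\{zhz\}\cup\{\text{mixed words of length at most }5\},$$
and let $\mathfrak R(I)=(\mathcal Q,Q_0)$, where
$$\boxed{\ \mathcal Q=\{V_{l\to r}:(l\to r)\in\Pi^+\}\cup\{F\},\qquad Q_0=F\cup\{zuz\}.\ }$$

To see the intention, compare a structure over $\Gamma$ with its primed copy. The view $V_{l\to r}$ finds the $l$-paths and $r$-paths in the first, and only the copies of the $r$-paths in the second. So the two agree on this view exactly when the rule is satisfied.

## 6 Principles of a counterexample

We prove Lemma 4.4(ii) by contraposition. Suppose that structures $\mathbb G$ and $\mathbb R$ over $\Sigma$, finite or not, agree on all views but differ on $Q_0$. We have to find a model of $I$. Swapping the two structures if necessary, fix
$$(s,t)\in Q_0(\mathbb G)\setminus Q_0(\mathbb R).$$
Since $F\subseteq Q_0$ and $F$ is a view, $(s,t)\notin F(\mathbb R)=F(\mathbb G)$. This gives two principles.

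**Principle I.** *The pair $(s,t)$ belongs to $(zuz)(\mathbb G)$, but not to $(zuz)(\mathbb R)$ or $(zhz)(\mathbb G)$.*

**Principle II.** *Neither $\mathbb G$ nor $\mathbb R$ has a path from $s$ to $t$ of length at most 5 with a mixed label.*

The third follows by applying the views $V_{c\to c}=\{c,c'\}$ edge by edge.

**Principle III.** *Every path in one of the two structures has a* twin *in the other: a path through the same sequence of vertices, with the same label up to primes.*

Define a structure $\mathbb C$ over $\Gamma$, on the common vertices of $\mathbb G$ and $\mathbb R$, by
$$c(\mathbb C)=c(\mathbb G)\cap c'(\mathbb R)\qquad(c\in\Gamma).$$
Thus a sequence of vertices is a $w$-path in $\mathbb C$ exactly when it is both a $w$-path in $\mathbb G$ and a $w'$-path in $\mathbb R$.

**Lemma 6.1.** *In $\mathbb C$ we have $s\xrightarrow{zuz}t$.*

*Proof.* By Principle I there is such a path in $\mathbb G$. The label of its twin in $\mathbb R$ is not mixed, by Principle II, and is not $zuz$, by Principle I. So it is $(zuz)'$. ∎

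## 7 Rewriting short paths

The following lemma is the heart of the proof. It says that a rule can be applied inside a short path from $s$ to $t$, provided that at least one edge of the path is left alone.

**Lemma 7.1.** *Let $l\to r$ be a rule of $\Pi^+$. Let $\alpha,\beta$ be words over $\Gamma$, not both empty, with $|\alpha l\beta|\le5$ and $|\alpha r\beta|\le5$. If*
$$s\xrightarrow{\alpha}p\xrightarrow{l}q\xrightarrow{\beta}t\quad\text{in }\mathbb C,$$
*then $p\xrightarrow{r}q$ in $\mathbb C$.*

*Proof.* We have $(p,q)\in V_{l\to r}(\mathbb G)=V_{l\to r}(\mathbb R)$. So $\mathbb R$ has a path $\pi$ from $p$ to $q$ labelled $l$, $r$ or $r'$. In $\mathbb R$ we also have $s\xrightarrow{\alpha'}p$ and $q\xrightarrow{\beta'}t$. The words $\alpha'l\beta'$ and $\alpha'r\beta'$ are mixed, so by Principle II the label of $\pi$ is $r'$.

Let $v$ be the label of a twin of $\pi$ in $\mathbb G$. Then $\alpha v\beta$ labels a path from $s$ to $t$ in $\mathbb G$ of length at most 5. It contains an unprimed letter, because $\alpha\beta\ne\varepsilon$. By Principle II it contains no primed letter. Hence $v=r$, and the vertices of $\pi$ form an $r$-path in $\mathbb C$. ∎

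Call a vertex $p$ *central* if $s\xrightarrow{z}p\xrightarrow{z}t$ in $\mathbb C$.

**Lemma 7.2.** *On a path of length at most 5 from $s$ to $t$ in $\mathbb C$, every inner vertex is central.*

*Proof.* Let $s\xrightarrow{v}p\xrightarrow{w}t$ in $\mathbb C$, with $v,w$ nonempty and $|vw|\le5$. Then $v\to z$ and $w\to z$ are rules of $\Pi^+$. Lemma 7.1 for the first, with $\alpha=\varepsilon$ and $\beta=w$, gives $s\xrightarrow{z}p$. For the second, with $\alpha=v$ and $\beta=\varepsilon$, it gives $p\xrightarrow{z}t$. ∎

## 8 From a counterexample to a model, and back

*Proof of Lemma 4.4(ii).* Let $\mathbb M$ consist of the central vertices and all edges of $\mathbb C$ between them that have labels in $A$. We check that $\mathbb M$ is a model of $I$.

- By Lemma 6.1, $\mathbb C$ has a $zuz$-path from $s$ to $t$. By Lemma 7.2 its $u$-part lies in $\mathbb M$. So $u(\mathbb M)\neq\emptyset$.
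- Let $l\to r$ be a rule of $\Pi$ and let $(p,q)\in l(\mathbb M)$. Since $p$ and $q$ are central, $s\xrightarrow{z}p\xrightarrow{l}q\xrightarrow{z}t$ in $\mathbb C$. As $|l|,|r|\le3$, Lemma 7.1 gives a path $s\xrightarrow{z}p\xrightarrow{r}q\xrightarrow{z}t$ in $\mathbb C$. By Lemma 7.2 its $r$-part lies in $\mathbb M$. So $(p,q)\in r(\mathbb M)$.
- An $h$-edge in $\mathbb M$ would give $s\xrightarrow{zhz}t$ in $\mathbb C$, hence in $\mathbb G$, contrary to Principle I. So $h(\mathbb M)=\emptyset$. ∎

*Proof of Lemma 4.4(i).* Take a finite model of $I$. Let $\mathbb D$ be obtained from it by adding a $z$-edge from every vertex to every vertex, including itself. Let $\mathbb D'$ be $\mathbb D$ with all labels primed. The structure $\mathbb D$ satisfies every rule $l\to r$ of $\Pi^+$, so
$$V_{l\to r}(\mathbb D)=l(\mathbb D)\cup r(\mathbb D)=r(\mathbb D)=r'(\mathbb D')=V_{l\to r}(\mathbb D').$$
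Neither structure has an $h$-edge or a path with a mixed label, so $F(\mathbb D)=F(\mathbb D')=\emptyset$. Thus these two finite structures agree on all views. However, $Q_0(\mathbb D)=(zuz)(\mathbb D)\neq\emptyset$, while $Q_0(\mathbb D')=\emptyset$. ∎

This completes the proof of Theorem 1.1.

**Remark.** The structures built in [GMO19] are acyclic, and our counterexample can be made acyclic too. The model in Lemma 4.3(b) has no cycle: by (1), a cycle labelled $w$ at $x$ would give $x\Rightarrow^*xw\Rightarrow^*xww\Rightarrow^*\cdots$, and so infinitely many descendants. Order its vertices topologically, add a new least and a new greatest vertex, and let $z$ be this strict order instead of the full relation. The rest of the proof of Lemma 4.4(i) is unchanged. So Theorem 1.1 also holds when only acyclic databases are admitted. On those, every path is simple.
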